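# Shuffle-Private Reinforcement Learning with a Privacy Cost Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) under $(\varepsilon,\beta)$-shuffle differential privacy, with $X$ states, $A$ actions, horizon $H$ and $K$ episodes. The best known regret bound, due to Bai, Talebi, Zhao, Cheng and Chen, is $\widetilde O(\sqrt{XAH^3K}+X^3AH^6/\varepsilon)$, and their algorithm takes exponential time. We give a polynomial-time algorithm with regret $\widetilde O(\sqrt{XAH^3K}+XAH^3/\varepsilon)$. To our knowledge, no additive privacy cost linear in $X$ was known, even with a trusted server. The number of policy switches grows as $\log\log K$, which answers a question of Bai et al. We also prove that for $\beta\le\varepsilon$ every shuffle-private algorithm has regret $\Omega(\min\{HK,XAH^2/\varepsilon\})$. The privacy term is therefore optimal in $X$, $A$ and $\varepsilon$ up to logarithms. A factor of $H$ remains open.

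**Index Terms:** reinforcement learning, shuffle differential privacy, regret, policy switching.

## I. Introduction

In many networked services, a coordinator sends a policy to each user, the user runs it locally, and the resulting trajectory is used to improve the policy. These trajectories are sensitive. Joint differential privacy (JDP) protects them from other users but requires a trusted coordinator [2], [3]. Local differential privacy removes this trust at a cost of order $\sqrt K/\varepsilon$ in regret [4]. Shuffle differential privacy (SDP) lies between the two: users trust only a device that permutes their messages [5].

Bai et al. [1] introduced SDP to RL. Their algorithm, SDP-PE, has the optimal leading regret term and an additive privacy cost of $X^3AH^6/\varepsilon$. The best cost known under JDP is $X^2AH^3/\varepsilon$ [3]. Both algorithms add noise to all $X^2AH$ transition counts, although there are only $XAH$ action values to learn. This raises a question: *can an agent pay for privacy once per state-action pair, rather than once per transition, without a trusted server?*

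We show that it can, with an algorithm called *Shuffle Differentially Private Soft Elimination* (SDP-SE). Our contributions are as follows.

- **Algorithm design.** SDP-SE never estimates the transition kernel. It finds an exploration policy through $\widetilde O(H)$ multiplicative updates. It replaces the exponentially large active policy set by one acceptance probability per state-action pair.
- **Regret guarantee.** The privacy cost is $\widetilde O(XAH^3/\varepsilon)$, which improves on [1] by a factor of $X^2H^3$. Up to logarithms, the nonprivate minimax rate is reached once $K\ge XAH^3/\varepsilon^2$, compared with $K\ge X^5AH^9/\varepsilon^2$ in [1].
- **Deployment and computation.** The algorithm runs in polynomial time and makes $O(\log\log K)$ switches when the other parameters are fixed. Both goals were left open in [1].
- **Lower bound.** A privacy cost of order $XAH^2/\varepsilon$ is necessary under SDP.

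**Table I: Results comparison.** All upper bounds have leading term $\sqrt{XAH^3K}$. Logarithms are omitted from the privacy terms.

| Result | Privacy | Privacy term | Switches, as a function of $K$ | Polynomial time |
|---|---|---|---|---|
| DP-UCBVI [3] | $\varepsilon$-JDP | $X^2AH^3/\varepsilon$ | $K$ | yes |
| SDP-PE [1] | $(\varepsilon,\beta)$-SDP | $X^3AH^6/\varepsilon$ | $\log K$ | no |
| **SDP-SE (ours)** | $(\varepsilon,\beta)$-SDP | $XAH^3/\varepsilon$ | $\log\log K$ | yes |
| **Lower bound (ours)** | $(\varepsilon,\beta)$-SDP, $\beta\le\varepsilon$ | $XAH^2/\varepsilon$ | | |

Section II sets up the problem and Section III describes the algorithm. Sections IV and V state the guarantees. Sections VI–VIII discuss limitations, earlier work and open problems. The appendices contain the proofs.

## II. Preliminaries and Problem Formulation

### A. Episodic Reinforcement Learning

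We consider a Markov decision process (MDP) with $X$ states, $A$ actions and horizon $H$. Rewards lie in $[0,1]$, and transitions and rewards may depend on the step.

To shorten formulas, a state $x$ always carries its step $h$. There are thus $D=XAH$ pairs $z=(x,a)$. When $x$ and $z$ appear together, $x$ is the state of $z$. Functions of the state vanish at step $H+1$.

Write $r(z)$ for the mean reward. Let $Pf(z)$ and $\mathrm{Var}_z f$ be the mean and variance of $f$ at the next state, and let $\langle f\rangle$ be its mean at the initial state. The optimal values satisfy $Q^\star=r+PV^\star$ and $V^\star(x)=\max_aQ^\star(x,a)$. Put $\Delta(z)=V^\star(x)-Q^\star(z)$.

User $k$ runs policy $\pi_k$ from a random initial state $x_1^k$. We measure

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^\star(x_1^k)-V^{\pi_k}(x_1^k)\big],\qquad N_{\rm switch}=\sum_{k<K}\mathbf 1\{\pi_k\ne\pi_{k+1}\}.$$

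As in [1], policies may be randomized, and a mixture counts as one policy.

### B. Differential Privacy and Shuffle Model

**Definition 1 (DP [6]).** A mechanism $\mathcal M$ is $(\varepsilon,\beta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\beta$ for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one user's data.

**Definition 2 (SDP [5]).** In a shuffle protocol, each user randomizes her data into messages, and a shuffler permutes all the messages uniformly. The protocol is $(\varepsilon,\beta)$-SDP if the shuffler's output is $(\varepsilon,\beta)$-DP.

### C. Problem Formulation: Shuffle-Private RL

Users arrive in consecutive disjoint batches. Before each batch, the agent chooses its size, policy and protocol from earlier shuffler outputs. It observes nothing else. A user's data consist of her trajectory, including its actions, and the coins she used to run the policy.

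An algorithm is $(\varepsilon,\beta)$-SDP if every protocol it can choose is $(\varepsilon,\beta)$-SDP. Its entire transcript is then $(\varepsilon,\beta)$-DP, as required in [1]. Indeed, outputs before a user's batch do not depend on her data, and later outputs depend on them only through the output of that batch.

For a failure probability $\delta\in(0,1)$, let $\iota=\lceil C_0\log(2DK/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. The notation $\widetilde O$ hides powers of $\iota$ and $\log(1/\beta)$.

## III. Algorithm Design

Like SDP-PE, our algorithm works in stages of growing length and uses fresh data for each estimate. It rests on three principles.

*1) Soft elimination.* An action that looks bad is rejected with probability proportional to its apparent gap, divided by the uncertainty at its state.

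**Definition 3 (Guarded policy).** A *guard* $(s,\hat\pi)$ consists of acceptance probabilities $s(z)\in[0,1]$ and a fallback policy $\hat\pi$. To run a Markov policy $\pi$ under the guard, a user at $x$ *proposes* $z=(x,a)$ with $a\sim\pi(\cdot|x)$. With probability $s(z)$ she plays $a$ and continues. With probability $\bar s(z)=1-s(z)$ she follows $\hat\pi$ from $x$ until the episode ends. Her proposals, including a final rejected one, are denoted $z_1,\dots,z_\nu$.

*2) Exploration by multiplicative updates.* Rarely proposed pairs receive an artificial reward. The probability of each action is then multiplied by a concave function of its estimated artificial value.

*3) Values in place of transitions.* Users report current value estimates at their next state. Each pair then needs at most three noisy numbers per batch.

Let $\tau\ge1$ be the noise level in Assumption 4 below. Define

$$\kappa=XAH^3,\qquad \mathcal R=\sqrt{\kappa K}+\kappa\tau,\qquad \gamma=\sqrt{\mathcal R/(\kappa\tau)}\ge1 .$$

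With $L_b=Hm_b$, the batch sizes are

$$m_1=\lceil \mathcal R/H^2\rceil,\qquad m_{b+1}=\Big\lceil 2m_b\min\big\{\gamma,\sqrt{K/L_b}\big\}\Big\rceil. \tag{1}$$

Let $B$ be the first index with $L_B\ge K$. The sizes at least double, so $B\le\iota$.

The algorithm keeps tables $\overline Q_b$ and $\underline Q_b$. Let $\overline V_b$ and $\underline V_b$ be their maxima over actions, and put

$$W_b=\overline V_b-\underline V_b,\qquad g_b(z)=\overline V_b(x)-\overline Q_b(z).$$

**Algorithm 1: SDP-SE**

Initialize $\overline Q_0=H-h+1$ at step $h$, $\underline Q_0=0$ and $s_0=1$, with $\hat\pi_0$ arbitrary. For $b=1,2,\dots$, until $K$ episodes have been played:

1. Under the guard $(s_{b-1},\hat\pi_{b-1})$, run Algorithm 2 with $m=m_b$ to obtain a mixture policy.
2. Under the same guard, run Algorithm 3 with this mixture to obtain $\overline Q_b$ and $\underline Q_b$.
3. Let $\hat\pi_b$ be greedy for $\underline Q_b$, and set
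$$\bar s_b(z)=\min\Big\{1,\ \max_{0\le j\le b}\frac{g_j(z)}{\iota^3W_j(x)}\Big\}. \tag{2}$$
Here $0/0=0$, and a positive number divided by zero is infinite.

### A. Estimation via Private Sums

A *query* maps a user's data to a nonnegative vector with at most $3D$ coordinates. Unspecified coordinates are zero. If the vector has Euclidean norm above one, the user replaces it by zero.

**Assumption 4 (Private sums).** Given the vectors $f_1,\dots,f_n$ of a batch, the Privatizer returns $\sum_if_i+Z$. Conditionally on the data and the past, each coordinate $Z_j$ has mean zero and satisfies $\Pr[|Z_j|>\tau t]\le2e^{-t}$ for all $t\ge0$.

We call this output divided by $n$ the *private average*.

The following routine produces intervals for the conditional mean, given $z$, of a function $F$ of the reward and next state. It treats $H'$ specified steps at once, and $F$ is clipped to $[0,H]$.

For each accepted proposal $z$ at these steps, the user puts $(1,F/H,F^2/H^2)/\sqrt{3H'}$ in the three coordinates of $z$. The agent multiplies the private sums by $\sqrt{3H'}$ to get $\tilde S_0,\tilde S_1,\tilde S_2$. Let $\tau'=\sqrt{3H'}\,\tau\iota$. If $\tilde S_0<4\tau'$, the interval is $[0,H]$. Otherwise its endpoints, clipped to $[0,H]$, are

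$$H\tilde\theta\pm C_1H\Big(\sqrt{\iota\tilde\eta/\tilde S_0}+\tau'/\tilde S_0\Big),\qquad \tilde\theta=\frac{\tilde S_1}{\tilde S_0},\quad \tilde\eta=\Big(\frac{\tilde S_2}{\tilde S_0}-\tilde\theta^2\Big)_+,$$

where $C_1$ is a large absolute constant.

### B. Exploration in Algorithm 2

Given artificial rewards $\rho(z)\in(0,1]$, a user can compute, for $h\le\nu$,

$$\omega_h=\frac1{1+\sum_{i\le h}\rho(z_i)},\qquad Y_h=1-\prod_{i=h}^\nu(1-\rho(z_i)).$$

If each proposal $z$ were marked independently with probability $\rho(z)$, then $Y_h$ would be the probability of a mark from step $h$ onward. The weights $\omega_h$ limit the user's influence. With $\omega_0=1$,

$$\sum_h\rho(z_h)\omega_h^2\le\sum_h(\omega_{h-1}-\omega_h)\le1. \tag{3}$$

**Algorithm 2: Exploration**

Set $\lambda=\tau\iota^4/m$, $T=H\lceil3\log(8D/\delta)\rceil$ and $\phi(y)=1-e^{-\iota y}$. Let $\pi^1$ be uniform. For $t=1,\dots,T$, do the following. Each query uses $m$ fresh users who run $\pi^t$ under the guard.

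1. *Calibrate the rewards.* Start from $\rho\equiv1$ and repeat $2\iota^2$ times:
   - Query the vector with entry $\rho(z_h)\omega_h$ at each $z_h$.
   - Halve $\rho(z)$ wherever the private average is at least $3\lambda$.
2. *Estimate the artificial values.* Start from $\tilde u\equiv1$ and repeat $\iota$ times:
   - Put $\alpha(z)=\sqrt{\rho(z)/(4\iota\tilde u(z))}$. Query the vector with entries $\alpha(z_h)\omega_h\cdot(1,Y_h)$ at each $z_h$ with $\rho(z_h)<1$.
   - Let $\hat u(z)$ be the second private average divided by the first. If $\rho(z)=1$ or the denominator is not positive, set $\hat u(z)=1$.
   - Halve $\tilde u(z)$ wherever $\hat u(z)\le\tilde u(z)/4$.
3. *Update.* With the last $\hat u$, put $\hat\phi_t=\phi(\max\{\hat u-\rho/4,\rho/4\})$ and
$$\pi^{t+1}(a|x)=\frac{\pi^t(a|x)\hat\phi_t(x,a)}{N_t(x)},\qquad N_t(x)=\sum_{a'}\pi^t(a'|x)\hat\phi_t(x,a').$$

Return the uniform mixture of $\pi^1,\dots,\pi^T$.

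### C. Evaluation in Algorithm 3

One large batch evaluates the previous upper value function at all steps. Smaller batches then estimate corrections, one step at a time. We write $I^-$ and $I^+$ for the endpoints of an interval $I$.

**Algorithm 3: Evaluation**

All users run the mixture under the guard.

1. With $Hm_b$ users and $H'=H$, compute intervals $I_0(z)$ for $F=\text{reward}+\overline V_{b-1}(x')$.
2. For $h=H,\dots,1$, use two batches of $m_b$ users, with $H'=1$, to compute intervals at step $h$:
   - $I_1(z)$ for $F=(\overline V_{b-1}-\overline V_b)(x')$;
   - $I_2(z)$ for $F=(\overline V_{b-1}-\underline V_b)(x')$.

   Then set, at step $h$,
$$\overline Q_b=\min\{\overline Q_{b-1},\,I_0^+-I_1^-\},\qquad \underline Q_b=\max\{\underline Q_{b-1},\,I_0^--I_2^+\}.$$

## IV. Performance Guarantee

**Theorem 5 (Performance of SDP-SE).** Under Assumption 4, with probability at least $1-\delta$,

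$$\mathrm{Regret}(K)\le\widetilde O\big(\sqrt{XAH^3K}+XAH^3\tau\big).$$

The algorithm runs in polynomial time, apart from calls to the Privatizer. It always satisfies

$$N_{\rm switch}=O\Big(H\log\frac{2XAH}{\delta}\,\big(\log\log(3K)+\log(2H\tau)\big)\Big),$$

and the term $\log(2H\tau)$ can be dropped when $K\ge XAH^4\tau^3$.

The lemmas of this section hold for every completed stage on a *good event*. This event is defined in Appendix B and has probability at least $1-\delta/2$.

For a Markov policy $\pi$, define

$$J_b^\pi(x)=\sum_a\pi(a|x)\Big[\bar s_b(z)\underline V_b(x)+s_b(z)(r+PJ_b^\pi)(z)\Big],\qquad \xi_b=\sup_\pi\langle\overline V_b-J_b^\pi\rangle .$$

On the good event, $\underline V_b\le V^{\hat\pi_b}\le V^\star\le\overline V_b$. Hence *every* policy run under the $b$-th guard has expected regret at most $\xi_b\le H$ per episode. The theorem follows from a recursion for $\xi_b$.

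**Lemma 6.** For each completed stage $b$,

$$\xi_b\le\iota^{13}\Big(\sqrt{\frac{\kappa(1+\xi_{b-1})}{L_b}}+\frac{\kappa\tau}{L_b}\Big).$$

Its proof combines the next two lemmas with a total variance argument.

### A. Coverage of the Exploration Policy

Fix a stage $b$ and write $s=s_{b-1}$. Let $\mu(z)$ be the probability that the mixture proposes $z$, and put $\sigma(z)=\lambda/(\lambda+\mu(z))$.

For a Markov policy $\pi$, consider the process that continues after a proposal $z$ with probability $(1-\sigma(z))s(z)$ and otherwise stops. Let $q^\pi(z)$ be the probability that this process proposes $z$.

**Lemma 7.** For every Markov policy $\pi$,

$$\sum_z\frac{q^\pi(z)}{\lambda+\mu(z)}\le\iota^4D.$$

The proof takes the *geometric* mean of the transformed artificial values over the $T$ updates. This mean satisfies a Bellman inequality for all actions at once, up to a factor close to $1+1/H$. That is why $\widetilde O(H)$ updates suffice.

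### B. Accuracy and Cost of Soft Elimination

Let $\ell_b(z)$ be $1/K$ plus the total length of $I_0(z)$, $I_1(z)$ and $I_2(z)$. The uncertainty that a guarded policy can accumulate is

$$\Gamma_b(x)=\max_a\ s_{b-1}(z)\min\{2H,\ \ell_b(z)+P\Gamma_b(z)\}. \tag{4}$$

**Lemma 8.** At every state, $W_b\le4\Gamma_b$. Moreover, $\xi_b\le8\iota^4\langle\Gamma_b\rangle$.

The first claim says that rejections do not obstruct learning. The second says that they keep exploration cheap.

## V. Privacy Guarantee

Our Privatizer combines the rounding approach to vector summation of Cheu et al. [7] with distributed Poisson noise, as used by Ghazi et al. [8]. For a batch of $n$ users, set

$$\iota_\beta=\log(12D/\beta),\qquad M=\lceil\sqrt{n+3D}\,\rceil,\qquad \Lambda=900M^2\iota_\beta/\varepsilon^2 .$$

For each coordinate $j$, user $i$ rounds $Mf_i(j)$ without bias to an adjacent integer. She adds an independent $\mathrm{Poisson}(\Lambda/n)$ variable and sends that many copies of the label $j$. The agent counts the copies of each label, subtracts $\Lambda$ and divides by $M$.

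**Lemma 9 (Shuffle Privatizer).** For $\varepsilon,\beta\in(0,1)$, this protocol is $(\varepsilon,\beta)$-SDP and satisfies Assumption 4 with $\tau=100\sqrt{\iota_\beta}/\varepsilon$.

The expected number of messages is polynomial in $n$, $D$, $1/\varepsilon$ and $\log(1/\beta)$. Substituting this $\tau$ into Theorem 5 gives our main result.

**Corollary 10 (Regret under SDP).** For $\varepsilon,\beta\in(0,1)$, SDP-SE with this Privatizer is $(\varepsilon,\beta)$-SDP. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le\widetilde O\Big(\sqrt{XAH^3K}+\frac{XAH^3}{\varepsilon}\Big).$$

The next theorem limits further improvement.

**Theorem 11 (Lower bound under SDP).** Let $X\ge4$, $A\ge2$ and $H\ge4\log_2X+4$. For every $(\varepsilon,\beta)$-SDP algorithm and every $K$, there is an MDP on which

$$\mathbb E\,\mathrm{Regret}(K)\ge\min\Big\{\frac{HK}4,\ \frac{XAH^2}{512(\varepsilon+\beta)}\Big\}.$$

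## VI. Discussion

**Performance-privacy trade-off.** The leading term matches the nonprivate lower bound $\Omega(\sqrt{XAH^3K})$ of [9]. For $\beta\le\varepsilon$, the privacy term is within $\widetilde O(H)$ of Theorem 11. Bai et al. quote a lower bound of order $XAH/\varepsilon$ from the JDP result of [2] and ask whether it is tight under SDP. Theorem 11 raises it by a factor of $H$. Our proof does not use [2]. This matters because Luu [10] recently showed that the bound in [2] cannot hold with a constant uniform in $A$ and $\varepsilon$.

**Comparison with a trusted server.** By the billboard lemma [11], Corollary 10 also holds under $(\varepsilon,\beta)$-JDP. The bound quoted from [3] is for pure JDP, which is stronger. Our queries have at most $3H$ nonzero entries, so their $\ell_1$ sensitivity is at most $2\sqrt{3H}$. Central Laplace noise with scale $\tau=2\sqrt{3H}/\varepsilon$ therefore gives pure $\varepsilon$-JDP with privacy cost $\widetilde O(XAH^{7/2}/\varepsilon)$. Up to logarithms, this improves on [3] under the same privacy notion when $X>\sqrt H$.

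**Policy switching.** Privacy does not force $\log K$ switches. Our bound does carry a factor $\log(XAH/\delta)$, so for moderate $K$ it can exceed the $O(H\log K)$ of [1]. One policy serves many batches, and the number of shuffler calls is $O(H\iota^4)$.

**Limitations.** We do not determine the optimal power of $H$. Our logarithmic factors are much larger than those in [1]: the proof gives $\iota^{31}$, which we have not optimized. The improvement is in the polynomial dependence on the parameters, and we report no experiments.

## VII. Related Work

**Privacy in sequential decision-making.** The closest work is [1], from which we take the problem and the staged structure. Separating the learner from a Privatizer follows [1], [3], [12]. Recent papers study local privacy in tabular MDPs [13] and JDP with general function approximation [14]. Their privacy costs grow polynomially with $K$.

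**Batched RL and exploration.** Action elimination goes back to [15], and policy elimination with few switches to [16], [17]. The square-root part of schedule (1) comes from [18], [16]. Coverage objectives like that of Lemma 7 appear in [17], [19]. Our update is a relative of Cover's portfolio iteration [20] and of reward-weighted policy updates [21]. Using artificial rewards to absorb local estimation errors resembles the bonuses of [22]. To our knowledge, the geometric-mean analysis, the private calibration and the guard (2) are new.

**Model-free RL.** Algorithm 3 uses the reference-advantage decomposition of [23], [24], with upper and lower value bounds as in [25]. The total variance argument follows [26].

**Lower bounds.** Theorem 11 applies the standard coupling method for private lower bounds to the tree instances of [9]. A bandit counterpart is [10, Theorem 4].

## VIII. Conclusion and Future Work

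Shuffle-private RL admits the optimal leading regret term together with a privacy cost linear in $XA/\varepsilon$, polynomial running time and doubly logarithmic policy switching. The main remaining question is where the cost lies between $XAH^2/\varepsilon$ and $XAH^3/\varepsilon$. It would also be useful to obtain our bound under pure privacy and with smaller logarithmic factors.

## Appendix A: Supporting Lemmas

**Lemma 12 (Bernstein's inequality [27]).** Let $S$ be a sum of independent centered variables. Suppose each is either bounded by $c$ in absolute value, or is a centered Poisson variable times a constant in $[-c,c]$. Then $\Pr[S>\sqrt{2t\,\mathrm{Var}S}+ct]\le e^{-t}$.

The next two lemmas are conditional on the history before the batch.

**Lemma 13.** Let $\hat y$ be the private average of a query coordinate $f$ over $n$ users. Then $\mathbb E\hat y=\mathbb Ef$ and $\mathrm{Var}\,\hat y\le\mathbb Ef^2/n+4\tau^2/n^2$. With probability at least $1-4e^{-\iota}$,

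$$|\hat y-\mathbb Ef|\le\sqrt{2\iota\,\mathbb Ef^2/n}+2\tau\iota/n .$$

*Proof.* Integrating the tail in Assumption 4 gives $\mathbb EZ_j^2\le4\tau^2$. For the last claim, apply Lemma 12 to the data and Assumption 4 to the noise, both with $t=\iota$. ∎

**Lemma 14.** In the interval routine, let $\bar N$ be the expected number of accepted proposals of $z$. With probability at least $1-Ce^{-\iota}$, the interval contains $\mathbb E[F\mid z]$ and, if $\bar N>0$, has length at most

$$C\Big(\sqrt{\iota\,\mathrm{Var}_zF/\bar N}+H\tau'/\bar N\Big).$$

*Proof.* Let $N$ be the actual number of accepted proposals. Given $N$, the observed values of $F/H$ are i.i.d., with mean $\theta$ and variance $\eta$, say. By Lemma 12 and Assumption 4, the following hold with the stated probability:

- their average is within $\sqrt{2\eta\iota/N}+\iota/N$ of $\theta$;
- the average of $(F/H-\theta)^2$ is within $\eta/2+2\iota/N$ of $\eta$;
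- $N\ge\bar N/2-2\iota$;
- each $\tilde S_j$ is within $\tau'$ of the exact sum.

Suppose $\tilde S_0\ge4\tau'$. Then $N\ge3\tau'\ge\iota$ and $\tilde S_0/N\in[2/3,4/3]$. Each ratio $\tilde S_j/\tilde S_0$ is within $2\tau'/\tilde S_0$ of its exact counterpart. Hence

$$|\tilde\theta-\theta|\le\sqrt{2\eta\iota/N}+C\tau'/N,\qquad |\tilde\eta-\eta|\le\eta/2+C\tau'/N.$$

For large $C_1$, the interval therefore contains $H\theta$ and has length at most $CH(\sqrt{\iota\eta/N}+\tau'/N)$.

If $\bar N\ge14\tau'$, then $N\ge\max\{5\tau',\bar N/3\}$, so this case applies and gives the length bound. Otherwise the length is at most $H\le14H\tau'/\bar N$. ∎

## Appendix B: Proof of Theoretical Results

The *good event* is the event that the bounds of Lemmas 13 and 14 hold in all completed batches, and that (10) below holds in all completed stages. There are at most $K$ batches, so the first requirement fails with probability at most $CDKe^{-\iota}\le\delta/4$. We show below that the second adds at most $\delta/4$.

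In a completed stage $m\le K$, so $\lambda\ge1/K$.

### A. Proof of Lemma 7

We analyze the three steps of an iteration $t$ and then combine the iterations. Let $\mu_t(z)$ be the probability that $\pi^t$ proposes $z$, so that $\mu=\frac1T\sum_t\mu_t$. For given $\rho$, define

$$w(z)=\mathbb E[\omega_h\mathbf 1\{z_h=z\}]\le\mu_t(z).$$

Define the artificial values by

$$u=\rho+(1-\rho)p,\qquad p=s\,Pv,\qquad v(x)=\sum_a\pi^t(a|x)u(x,a).$$

Thus $\rho\le u\le1$. By the Markov property, $\mathbb E[\omega_hY_h\mathbf 1\{z_h=z\}]=w(z)u(z)$.

**Lemma 15 (Calibration).** Suppose the bounds of Lemma 13 hold throughout Step 1. At its end, every $z$ has $\rho(z)=1$ or $\rho(z)w(z)\ge\lambda$. In particular $\rho\ge1/K$. Moreover, $\langle v\rangle\le9\iota D\lambda$.

*Proof.* By (3), the query has norm at most one. Its mean at $z$ is $y=\rho w$, and Lemma 13 gives $|\hat y-y|\le y/4+\lambda/2$. So a halved pair had $y\ge2\lambda$, and any other pair had $y\le5\lambda$. Decreasing $\rho$ can only increase $w$. This proves the first claim by induction over the rounds.

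Let $R=\sum_h\rho(z_h)\le H$ and $\Phi=\mathbb E\log(1+R)$. By concavity, one round decreases $\Phi$ by at least

$$\frac12\,\mathbb E\sum_{h:\ z_h\text{ halved}}\frac{\rho(z_h)}{1+R}\ \ge\ \frac12\Big(\mathbb E\frac R{1+R}-5D\lambda\Big)\ \ge\ \frac{\Phi}{2\iota}-\frac52D\lambda .$$

The first inequality uses $1/(1+R)\le\omega_h$. The second uses $(1+R)\log(1+R)\le R(1+\log(1+H))\le\iota R$.

Initially $\Phi\le\iota$. After $2\iota^2$ rounds, $\Phi\le\iota e^{-\iota}+5\iota D\lambda\le6\iota D\lambda$. Finally, $\langle v\rangle\le\mathbb E\min\{1,R\}\le\Phi/\log2$. ∎

**Lemma 16 (Estimation).** Condition on a history up to the last batch of Step 2 in which all bounds of Lemma 13 have held. Let $\mathcal G$ be the event that they also hold in this batch. Then, for every $z$,

$$|\hat u-u|\le\sqrt{\rho u}/\iota\ \text{ on }\mathcal G,\qquad \big|\mathbb E[\mathbf 1_{\mathcal G}(\hat u-u)]\big|\le\rho/\iota^2 .$$

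*Proof.* If $\rho(z)=1$, then $\hat u=u=1$. For the other pairs, consider any round in which $u\le\tilde u\le1$ everywhere, as is true initially.

*Replacement by zero is rare.* Write $\rho_h=\rho(z_h)$ and $u_h=u(z_h)$, with $u_h=0$ for $h>\nu$. Given the proposals up to step $h\le\nu$, the mean of $u_{h+1}$ is

$$p(z_h)=u_h-\rho_h(1-p(z_h))\le u_h-\rho_h(1-u_h).$$

So $u_h\exp\big(\sum_{i<h}\rho_i(1-u_i)/u_i\big)$, taken to be zero for $h>\nu$, is a nonnegative supermartingale that starts at or below one. By the maximal inequality, it stays below $e^\iota/K$ except with probability $Ke^{-\iota}$. Since $u_\nu\ge1/K$, it follows that $\sum_{h\le\nu}\rho_h(1-u_h)/u_h\le\iota+1$. With (3), the squared norm of the query is then at most

$$\frac1{2\iota}\sum_h\frac{\rho_h\omega_h^2}{u_h}\le\frac{\iota+2}{2\iota}\le1 .$$

*Relative errors.* Before replacement, the two coordinates of $z$ have means $\alpha w$ and $\alpha wu$. Their second moments are at most $\alpha^2w$ and $\alpha^2wu$. Write their private averages as $\alpha w(1+\zeta_0)$ and $\alpha wu(1+\zeta_1)$. The coordinates are at most $\alpha$, and $wu\ge w\rho\ge1/K$. Hence $|\mathbb E\zeta_i|\le K^2e^{-\iota}$.

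Lemma 13 gives

$$|\zeta_1|\le\sqrt{\frac{2\iota}{mwu}}+\frac{2\tau\iota}{m\alpha wu}+K^2e^{-\iota},$$

and the same bound for $|\zeta_0|$ with $wu$ replaced by $w$. Substituting $mw\ge\tau\iota^4/\rho$ and the value of $\alpha$ yields

$$|\zeta_1|\le2\iota^{-3/2}\sqrt{\rho\tilde u}/u,\qquad |\zeta_0|\le2\iota^{-3/2}\sqrt\rho .$$

Since $\hat u=u(1+\zeta_1)/(1+\zeta_0)$, we obtain

$$|\hat u-u|\le8\iota^{-3/2}\sqrt{\rho\tilde u}\le\tilde u/8. \tag{5}$$

*Convergence.* By (5), a halving occurs only if $u\le3\tilde u/8$, so $u\le\tilde u$ is preserved. A halving always occurs if $\tilde u\ge8u$. As $u\ge1/K$, the last round has $\tilde u\le8u$. Then (5) gives the first claim.

*Bias.* We have the identity $\hat u-u=u(\zeta_1-\zeta_0)-\zeta_0(\hat u-u)$. On $\mathcal G$, the last term has absolute value at most $2\iota^{-5/2}\rho$. In the last round, the variance bound of Lemma 13 gives $\mathbb E\zeta_i^2\le1$. Also $\Pr(\mathcal G^c)\le8De^{-\iota}$. By Cauchy–Schwarz,

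$$|\mathbb E[\mathbf 1_{\mathcal G}\zeta_i]|\le K^2e^{-\iota}+\sqrt{8De^{-\iota}} .$$

Since $\rho\ge1/K$ and $C_0$ is large, the second claim follows. ∎

**Lemma 17 (Update).** Under the same conditioning, for all $x$ and $z$,

$$\mathbb E[\mathbf 1_{\mathcal G}N_t(x)]\le\phi(v(x)),\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\phi(p(z)+\rho(z)/8)}{\hat\phi_t(z)}\Big]\le1+\frac1H. \tag{6}$$

*Proof.* On $\mathcal G$ we have $\hat u\ge\rho/2$, so $\hat\phi_t=\phi(\hat u-\rho/4)$. The function $\phi$ is concave and increasing, with $\phi(0)=0$. Jensen's inequality and Lemma 16 give

$$\mathbb E[\mathbf 1_{\mathcal G}\hat\phi_t]\le\phi(u-\rho/4+\rho/\iota^2)\le\phi(u).$$

Averaging over actions and using concavity again proves the first claim.

For the second, put $u^-=u-\rho/4\ge3u/4$ and $c=1/(e^{\iota u^-}-1)\le4/(3\iota u)$. On $\mathcal G$,

$$\hat\phi_t=\phi(u^-)(1+\chi),\qquad \chi=c\big(1-e^{-\iota(\hat u-u)}\big).$$

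There $\iota|\hat u-u|\le\sqrt{\rho u}\le u\le1$. It follows that

$$|\chi|\le\tfrac12,\qquad \chi^2\le4c^2\rho u\le6c\rho/\iota,\qquad -\chi\le-c\iota(\hat u-u)+c\rho .$$

Using $(1+\chi)^{-1}\le1-\chi+2\chi^2$ and the bias bound, we get

$$\mathbb E[\mathbf 1_{\mathcal G}/\hat\phi_t]\le(1+2c\rho)/\phi(u^-). \tag{7}$$

If $p\le1/2$, then $p+\rho/8\le u^--\rho/8$. Concavity and $\phi'(u^-)=\iota c\,\phi(u^-)$ give

$$\phi(p+\rho/8)\le\phi(u^-)(1-\iota c\rho/8). \tag{8}$$

The product of the right sides of (7) and (8) is at most one.

If $p>1/2$, then $u^-\ge3/8$, so $c\le1/(5H)$. In this case

$$\phi(p+\rho/8)\le1=\phi(u^-)(1+c). \tag{9}$$

Now (7) and (9) give the bound $(1+c)(1+2c)\le1+1/H$. ∎

*Combining the iterations.* Restore the index $t$. Divide each random variable in (6) by the bound on its mean, and multiply over $t$. Set a factor to zero once a bound of Lemma 13 has failed. The resulting products have mean at most one.

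There are at most $2DB$ such products over all stages. Put $M_0=8DB/\delta$. By Markov's inequality, outside an additional event of probability $\delta/4$,

$$\prod_t\frac{N_t(x)}{\phi(v_t(x))}\le M_0,\qquad \prod_t\frac{\phi(p_t(z)+\rho_t(z)/8)}{(1+1/H)\,\hat\phi_t(z)}\le M_0\qquad\text{for all }x,z. \tag{10}$$

The update rule also gives $\prod_t\hat\phi_t(z)/N_t(x)=A\,\pi^{T+1}(a|x)\le A$.

Let $\mathrm{GM}$ denote the geometric mean over $t$, and put $U(x)=\mathrm{GM}\,\phi(v_t(x))$. Multiplying the last three inequalities shows that, for every action,

$$\mathrm{GM}\,\phi(p_t(z)+\rho_t(z)/8)\le\Theta\,U(x),\qquad \Theta=(1+1/H)(AM_0^2)^{1/T}. \tag{11}$$

Since $AM_0^2\le(8D/\delta)^3B^2$, the choice of $T$ gives $\Theta^H\le e^2B\le e^2\iota$.

We next bound the left side of (11) from below. Let $\sigma_t=\phi(\rho_t/8)\ge\rho_t/2$ and $\sigma_t'=\min\{\sigma_t,\sigma\}$. By the form of $\phi$ and its concavity,

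$$\phi(p_t+\rho_t/8)=\sigma_t+(1-\sigma_t)\phi(p_t)\ge\sigma_t'+(1-\sigma)\,s\,P\phi(v_t).$$

Lemma 15 gives $1/\rho_t\le1+\mu_t/\lambda$. So the average of $1/\sigma'_t\le2/\rho_t+1/\sigma$ is at most $3/\sigma$. The geometric mean is at least the harmonic mean, and hence $\mathrm{GM}\,\sigma_t'\ge\sigma/3$.

The geometric mean is homogeneous and superadditive on nonnegative sequences. Therefore (11) implies

$$\sigma(z)/3+(1-\sigma(z))s(z)PU(z)\le\Theta\,U(x)\qquad\text{for all }z.$$

Unrolling this inequality along any policy $\pi$ gives $\sum_zq^\pi\sigma\le3\Theta^H\langle U\rangle$. By the AM–GM inequality, $\phi(y)\le\iota y$ and Lemma 15, we have $\langle U\rangle\le9\iota^2D\lambda$. Thus

$$\sum_zq^\pi(z)\sigma(z)\le27e^2\iota^3D\lambda\le\iota^4D\lambda .$$

Dividing by $\lambda$ proves Lemma 7. ∎

### B. Proof of Lemma 8

On the good event,

$$0\le\overline Q_b-(r+P\overline V_b)\le\ell_b,\qquad 0\le(r+P\underline V_b)-\underline Q_b\le\ell_b, \tag{12}$$

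$$0\le\underline V_{b-1}\le\underline V_b\le V^{\hat\pi_b}\le V^\star\le\overline V_b\le\overline V_{b-1}\le H. \tag{13}$$

To see this, use induction on $b$ and backward induction on the step. The two lower bounds in (12) hold for $b=0$. By (13) at the next step, no function $F$ in Algorithm 3 is clipped. The new candidates $I_0^+-I_1^-$ and $I_0^--I_2^+$ thus satisfy (12). Taking the minimum or maximum with the old table preserves (12), because

$$\overline Q_{b-1}\ge r+P\overline V_{b-1}\ge r+P\overline V_b,$$

and symmetrically for $\underline Q_{b-1}$. Then (13) follows at the current step.

Put $G_j=\overline V_j-V^\star\in[0,W_j]$. Since $\overline Q_j\ge r+P\overline V_j$,

$$PG_j(z)\le G_j(x)+\Delta(z)-g_j(z). \tag{14}$$

*First claim.* Write $\Gamma=\Gamma_b$, $\ell=\ell_b$ and $s=s_{b-1}$. Call $z$ *plausible* if $\overline Q_{b-1}(z)\ge V^\star(x)$. A plausible pair has $g_j(z)\le W_j(x)$ for all $j<b$, so $s(z)\ge1/2$ by (2). Optimal actions are plausible. Hence $1/(2K)\le\Gamma\le2H$ at all steps up to $H$.

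Let $f$ be either $\overline V_b-V^\star$ or $V^\star-\underline V_b$. At each state, (12) gives a plausible pair with

$$f(x)\le\ell(z)+Pf(z)-\Delta(z). \tag{15}$$

In the first case take an action greedy for $\overline Q_b$. In the second take an optimal action.

Define

$$\psi(y;y_0,\dots,y_{b-1})=y+\iota^{-2}\sum_{j<b}y\log(1+y_j/y),$$

with $\psi=0$ at $y=0$. This function is concave and nondecreasing on the nonnegative orthant. Let $\Psi=\psi(\Gamma;G_0,\dots,G_{b-1})$. We have $b\le\iota$ and $\log(1+G_j/\Gamma)\le\iota$. So at every state,

$$\Gamma\le\Psi\le2\Gamma,\qquad 1\le\partial_y\psi\le2,\qquad \partial_j\psi=\frac{\Gamma}{\iota^2(\Gamma+G_j)},\qquad \sum_j\partial_j\psi\le1 .$$

We prove $f\le\Psi$ by backward induction. If $\Gamma(x)\ge W_{b-1}(x)$, then $f(x)\le W_{b-1}(x)\le\Psi(x)$ by (13).

Otherwise $\Gamma(x)<H$, and $\Gamma(x)+G_j(x)\le2W_j(x)$ for all $j<b$. Take $z$ as in (15). Since $2Hs(z)\ge H>\Gamma(x)$, definition (4) forces

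$$\ell+P\Gamma\le\Gamma/s\le\Gamma+2\bar s\Gamma .$$

Apply Jensen's inequality, the tangent bound for $\psi$ at the state $x$, and (14):

$$\begin{aligned}P\Psi&\le\Psi+\partial_y\psi\cdot(2\bar s\Gamma-\ell)+\sum_j\partial_j\psi\cdot(\Delta-g_j)\\&\le\Psi-\ell+\Delta+\Gamma\Big(4\bar s-\frac1{2\iota^2}\sum_{j<b}\frac{g_j}{W_j}\Big).\end{aligned}$$

By (2), the last bracket is not positive. With (15) and the induction hypothesis, this gives $f(x)\le\Psi(x)$. Adding the two choices of $f$ proves $W_b\le4\Gamma$.

*Second claim.* Let $\varphi(y)=y\log(2e^2H/y)$ on $[0,2H]$. It is concave, $\varphi'\ge1$, and $\varphi(y)=y+y\varphi'(y)$. Fix $\pi$, and put $f=\overline V_b-J_b^\pi$ and $c=8\iota^3$. We prove $f\le c\,\varphi(\Gamma)$ by backward induction.

By (12) and $J_b^\pi\ge0$,

$$f(x)\le\max_a\big[\bar s_bW_b+s_bg_b+s_b\min\{H,\ell+Pf\}\big].$$

By (2), $s_bg_b\le\iota^3\bar s_bW_b$. The first claim then bounds the first two terms by $c\,\bar s_b\Gamma$.

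For the third, put $y=\min\{2H,\ell+P\Gamma\}$. The induction hypothesis, Jensen's inequality and $\varphi'\ge1$ give $\min\{H,\ell+Pf\}\le c\,\varphi(y)$. Since $s_b\le s_{b-1}$, we have $s_by\le\Gamma$. The tangent bound $\varphi(y)\le\Gamma+\varphi'(\Gamma)y$ now yields

$$s_b\varphi(y)\le s_b\Gamma+\varphi'(\Gamma)\Gamma=\varphi(\Gamma)-\bar s_b\Gamma .$$

Adding the bounds completes the induction. Finally, $\varphi(\Gamma)\le\iota\Gamma$ because $\Gamma\ge1/(2K)$. ∎

### C. Proof of Lemma 6

Let $\pi$ attain the maxima in (4). Write $m=m_b$, $s=s_{b-1}$, $q=q^\pi$ and $\bar q=q(1-\sigma)s$. All sums below are over $z$. Conservation of probability gives, for every function $f$ of the state,

$$\sum qf=\langle f\rangle+\sum\bar q\,Pf. \tag{16}$$

Put $\Sigma=\sum\bar q\,\ell_b$ and $p_0=\sum q\sigma$. Note that $\bar q>0$ implies $\mu s>0$. By Lemma 7,

$$p_0\le\frac{\iota^8D\tau}m,\qquad \sum_{\bar q>0}\frac{\bar q}{\mu s}\le\iota^4D. \tag{17}$$

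Along $\pi$ we have $\Gamma_b\le2H\sigma+(1-\sigma)s(\ell_b+P\Gamma_b)$. So (16) gives

$$\langle\Gamma_b\rangle\le2Hp_0+\Sigma. \tag{18}$$

Next, unroll the definition of $J^\pi_{b-1}$. The guarded policy proposes each $z$ with probability at least $q(z)$, and all terms are nonnegative. Therefore

$$\langle G_{b-1}\rangle+\sum\bar q\,\Delta+\sum q\bar s\,(V^\star-\underline V_{b-1})\le\xi_{b-1}. \tag{19}$$

*Total variances.* For $f$ with values in $[0,H]$, put $\mathcal V(f)=\sum\bar q\,\mathrm{Var}_zf$. Then

$$\mathcal V(f)\le2H\langle f\rangle+2H\sum\bar q\,(Pf-f)_+, \tag{20}$$

$$\mathcal V(f)\le2H\sum\bar q\,(f-Pf)_++H\sum(q-\bar q)f. \tag{21}$$

For (20), let $\chi(y)=2Hy-y^2$, so that $\mathrm{Var}_zf=\chi(Pf)-P\chi(f)$. Apply (16) to $\chi(f)$. Then use $q\ge\bar q$ and the fact that $\chi$ is nonnegative, nondecreasing and $2H$-Lipschitz on $[0,H]$. For (21), apply (16) to $f^2$.

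Inequality (20), with $PV^\star\le V^\star$, (14) and (19), gives

$$\mathcal V(V^\star)\le2H^2,\qquad \mathcal V(G_{b-1})\le2H\xi_{b-1},\qquad \mathcal V(G_b)\le2H\xi_{b-1}.$$

For $f=V^\star-\underline V_b$, (12) gives $f-Pf\le\Delta+\ell_b$. Also $f\le V^\star-\underline V_{b-1}$ and $q-\bar q\le q\bar s+q\sigma$. Hence (21) and (19) give

$$\mathcal V(V^\star-\underline V_b)\le2H(\xi_{b-1}+\Sigma)+H^2p_0 .$$

*Summing the interval lengths.* The three functions in Algorithm 3 are

$$F_0=\text{reward}+V^\star+G_{b-1},\qquad F_1=G_{b-1}-G_b,\qquad F_2=G_{b-1}+(V^\star-\underline V_b).$$

Since $\sum\bar q\le H$ and $\xi_{b-1}\le H$, we have $\sum\bar q\,\mathrm{Var}_zF_0\le CH^2$. For $i=1,2$, we have $\sum\bar q\,\mathrm{Var}_zF_i\le CH(\xi_{b-1}+\Sigma+Hp_0)$. By Lemma 14,

$$\ell_b\le\frac1K+C\Big(\sqrt{\frac{\iota\,\mathrm{Var}_zF_0}{Hm\mu s}}+\sum_{i=1}^2\sqrt{\frac{\iota\,\mathrm{Var}_zF_i}{m\mu s}}+\frac{H\tau\iota}{m\mu s}\Big).$$

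Cauchy–Schwarz and (17) now yield

$$\Sigma\le C\sqrt{\frac{\iota^5DH(1+\xi_{b-1}+\Sigma+Hp_0)}{m}}+C\frac{\iota^5DH\tau}m .$$

Absorb the $\Sigma$ under the root using the AM–GM inequality. With (17) and (18), this gives

$$\langle\Gamma_b\rangle\le C\iota^8\Big(\sqrt{DH(1+\xi_{b-1})/m}+DH\tau/m\Big).$$

Lemma 8 and $DH/m=\kappa/L_b$ complete the proof. ∎

### D. Proof of Theorem 5

*Switching cost.* A stage deploys at most $T+1$ policies, so $N_{\rm switch}\le(T+1)B$. Since $K\le\mathcal R^2/\kappa$,

$$K/L_1\le KH/\mathcal R\le H\tau\gamma^2 .$$

When the minimum in (1) is $\gamma$, the ratio $K/L_b$ falls by a factor of at least $2\gamma$. This happens at most $3+\log(H\tau)/\log(2\gamma)$ times. Otherwise $K/L_{b+1}\le\frac12\sqrt{K/L_b}$, which happens $O(\log\log(3K))$ times. If $K\ge XAH^4\tau^3$, then $\gamma^4\ge H\tau$, and the first count is at most seven.

*Computation.* Each batch requires only elementary operations on tables of size $O(D)$, and the mixture consists of $T$ such tables.

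*Regret.* On the good event, we claim that $L_b\xi_{b-1}\le\iota^{27}\mathcal R$ for every stage that starts. For $b=1$, we have $L_1\xi_0\le H^2m_1\le2\mathcal R$.

If stage $b+1$ starts, then stage $b$ was completed, and $L_{b+1}\le3\min\{\gamma L_b,\sqrt{KL_b}\}$. Lemma 6 and $\gamma^2\kappa\tau=\mathcal R$ give

$$L_{b+1}\xi_b\le3\iota^{13}\Big(\sqrt{\kappa K}+\gamma\sqrt{\kappa L_b\xi_{b-1}}+\gamma\kappa\tau\Big)\le9\iota^{13}\iota^{27/2}\mathcal R\le\iota^{27}\mathcal R .$$

This proves the claim.

Stage $b$, whether completed or not, has at most $(T(2\iota^2+\iota)+3H)m_b\le4\iota^3L_b$ episodes. All of them use guard $b-1$. As $B\le\iota$,

$$\sum_k\langle V^\star-V^{\pi_k}\rangle\le4\iota^{31}\mathcal R .$$

It remains to account for the random initial states. Each term of the regret lies in $[0,H]$, and $\mathbb Ee^Y\le e^{2\mathbb EY}$ for $Y\in[0,1]$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/2$,

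$$\mathrm{Regret}(K)\le2\sum_k\langle V^\star-V^{\pi_k}\rangle+H\log(2/\delta).$$

So $\mathrm{Regret}(K)\le9\iota^{31}\mathcal R$ with probability at least $1-\delta$. ∎

### E. Proof of Lemma 9

**Privacy guarantee.** The shuffler's output is a random ordering determined by the label counts. These counts equal the sum of the rounded vectors plus a vector $Y$ of independent $\mathrm{Poisson}(\Lambda)$ variables.

Take neighboring datasets, use the same roundings for the unchanged users, and condition on all roundings. A rounded vector is nonnegative and has norm at most $M+\sqrt{3D}\le2M$. The two sums therefore differ by an integer vector $d$ with $\|d\|_2\le3M$. In particular,

$$\|d\|_1\le\|d\|_2^2,\qquad \|d\|_2/\sqrt\Lambda\le\varepsilon/(10\sqrt{\iota_\beta}).$$

By Lemma 12, except with probability $(6D+1)e^{-\iota_\beta}\le\beta$,

$$\max_j|Y_j-\Lambda|\le\tfrac32\sqrt{\Lambda\iota_\beta},\qquad \sum_jd_j(Y_j-\Lambda)\le\tfrac32\|d\|_2\sqrt{\Lambda\iota_\beta}.$$

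On this event, every integer $y$ between $Y_j$ and $Y_j+d_j$ satisfies $|y-\Lambda|\le2\sqrt{\Lambda\iota_\beta}\le\Lambda/15$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$,

$$\Big|\log\frac y\Lambda-\frac{Y_j-\Lambda}\Lambda\Big|\le\frac{|d_j|+4\iota_\beta}\Lambda .$$

The Poisson mass function satisfies $\mathsf p(y-1)/\mathsf p(y)=y/\Lambda$. By telescoping, the privacy loss is

$$\sum_j\log\frac{\mathsf p(Y_j)}{\mathsf p(Y_j+d_j)}\le\frac32\|d\|_2\sqrt{\frac{\iota_\beta}\Lambda}+\frac{5\iota_\beta\|d\|_2^2}\Lambda\le0.15\,\varepsilon+0.05\,\varepsilon^2\le\varepsilon .$$

This gives $(\varepsilon,\beta)$-DP conditionally on the roundings. Averaging over them preserves the inequality.

**Utility guarantee.** Each error $Z_j$ is a centered sum to which Lemma 12 applies with $c=1$. Its variance is at most $(n/4+\Lambda)/M^2\le\bar v$, where $\bar v=901\iota_\beta/\varepsilon^2$. For $t\ge1/2$,

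$$\sqrt{2t\bar v}+t\le3t\sqrt{\bar v}\le\tau t ,$$

which gives the required tail bound. For $t<1/2$ the bound exceeds one and holds trivially. ∎

### F. Proof of Theorem 11

*Instances.* Let $d\ge0$ be the largest integer with $2^{d+1}+2\le X$, so that $2^d\ge X/8$. Use a waiting state, a complete binary tree with $2^d$ leaves, and two absorbing states called good and bad. Any remaining states are unreachable.

Episodes start in the waiting state. There, action 1 stays and all other actions lead to the root. At an internal node, action 1 goes left and all other actions go right. The reward is one in the good state and zero elsewhere.

In the base MDP $\mathsf M_0$, every action at a leaf leads to the bad state. Let $\mathcal Z_0$ be the set of leaf-action pairs at steps $d+2\le h\le H/2$. There are at least $H/4$ such steps, so $n_0=|\mathcal Z_0|\ge\max\{4,XAH/32\}$. An episode visits at most one element of $\mathcal Z_0$.

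For $z\in\mathcal Z_0$, let $\mathsf M_z$ differ from $\mathsf M_0$ only in that $z$ leads to the good state. The probability $\mu^\pi(z)$ that a policy visits $z$ is the same in both MDPs. In $\mathsf M_z$, the policy has regret at least $(H/2)(1-\mu^\pi(z))$.

*Indistinguishability.* Put

$$K_0=\min\Big\{K,\Big\lceil\frac{n_0}{4(\varepsilon+\beta)}\Big\rceil\Big\}.$$

Consider the transcript consisting of the agent's coins and the outputs of all batches that end before episode $K_0$. It determines $N_z=\sum_{k\le K_0}\mu^{\pi_k}(z)\in[0,K_0]$. Let $t_z$ be the total variation distance between its laws under $\mathsf M_0$ and $\mathsf M_z$.

Changing one user's data changes the law of a batch output by at most $1-e^{-\varepsilon}+\beta\le\varepsilon+\beta$ in total variation. Given equal transcripts so far, couple the data of the next batch so that only users who visit $z$ differ. Then couple the outputs optimally. Summing the probability of a first disagreement over the batches gives

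$$t_z\le(\varepsilon+\beta)\,\mathbb E_0\sum_{k<K_0}\mu^{\pi_k}(z).$$

The average of $t_z$ over $\mathcal Z_0$ is therefore at most $(\varepsilon+\beta)(K_0-1)/n_0\le1/4$.

*Conclusion.* The average of $\mathbb E_0N_z$ is at most $K_0/n_0\le K_0/4$. Since $\mathbb E_zN_z\le\mathbb E_0N_z+K_0t_z$, some $z$ has $\mathbb E_zN_z\le K_0/2$. The expected regret in $\mathsf M_z$ is then at least $HK_0/4$, which implies the stated bound. ∎

## References

[1] S. Bai, M. S. Talebi, C. Zhao, P. Cheng, and J. Chen, "Near-optimal reinforcement learning with shuffle differential privacy," arXiv:2411.11647.

[2] G. Vietri, B. Balle, A. Krishnamurthy, and Z. S. Wu, "Private reinforcement learning with PAC and regret guarantees," *ICML*, 2020.

[3] D. Qiao and Y.-X. Wang, "Near-optimal differentially private reinforcement learning," *AISTATS*, 2023.

[4] E. Garcelon, V. Perchet, C. Pike-Burke, and M. Pirotta, "Local differential privacy for regret minimization in reinforcement learning," *NeurIPS*, 2021.

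[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," *EUROCRYPT*, 2019.

[6] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[7] A. Cheu, M. Joseph, J. Mao, and B. Peng, "Shuffle private stochastic convex optimization," *ICLR*, 2022.

[8] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," *ICML*, 2020.

[9] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko, "Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited," *ALT*, 2021.

[10] C. Q. Luu, "The price of joint differential privacy in bandits," arXiv:2612.44592.

[11] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," *STOC*, 2014.

[12] S. R. Chowdhury and X. Zhou, "Differentially private regret minimization in episodic Markov decision processes," *AAAI*, 2022.

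[13] H. Richard, "Improved regret bounds in tabular RL under local differential privacy," arXiv:2611.03026.

[14] Y. He and X. Zhou, "Towards differentially private reinforcement learning with general function approximation," arXiv:2605.07049.

[15] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[16] D. Qiao, M. Yin, M. Min, and Y.-X. Wang, "Sample-efficient reinforcement learning with loglog(T) switching cost," *ICML*, 2022.

[17] Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji, "Near-optimal regret bounds for multi-batch reinforcement learning," *NeurIPS*, 2022.

[18] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NeurIPS*, 2013.

[19] P. Amortila, D. J. Foster, and A. Krishnamurthy, "Scalable online exploration via coverability," *ICML*, 2024.

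[20] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, 1984.

[21] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, 1997.

[22] H. Luo, C.-Y. Wei, and C.-W. Lee, "Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses," *NeurIPS*, 2021.

[23] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, "Near-optimal time and sample complexities for solving Markov decision processes with a generative model," *NeurIPS*, 2018.

[24] Z. Zhang, Y. Zhou, and X. Ji, "Almost optimal model-free reinforcement learning via reference-advantage decomposition," *NeurIPS*, 2020.

[25] G. Li, L. Shi, Y. Chen, and Y. Chi, "Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning," arXiv:2110.04645.

[26] M. G. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," *ICML*, 2017.

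[27] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, ch. 2.
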